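# Learning Independent Multi-Level Task Groups with Arbitrary Centers from Few Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-level task grouping, the parameter of a task is a sum of $H$ group centers in $\mathbb R^d$, one from each level. With $K$ groups per level there can be $K^H$ distinct tasks. We give a polynomial-time algorithm for this model when the levels are independent, the parameters have norm at most one, and the tasks are linear regressions with isotropic inputs, bounded fourth moments and known noise level $\sigma$. The centers are unknown and otherwise arbitrary. From polynomially many tasks, each with only $\mathrm{poly}(H,\log(dK/\varepsilon),1/\eta)\,(1+\sigma/\varepsilon)^4$ samples, the algorithm learns to estimate all but an $\eta$ fraction of the tasks to accuracy $\varepsilon$. If, in addition, all groups are small and every small set of centers has least singular value at least $\beta$, it finds the number of levels and all $H$ memberships of all but an $\eta$ fraction of the tasks. The sample bound is then the same with $\beta$ in place of $\varepsilon$. The main idea is to subtract only groups that pass a linearity test, which keeps the residual additive across the unknown levels. The polynomials have large degree, and the results are theoretical.

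## Introduction

Multi-task learning (MTL) (Caruana 1997) is most useful when no task has enough data to be learned alone. One way to pool data is to find groups of similar tasks (Jacob, Bach, and Vert 2008; Kang, Grauman, and Sha 2011). Han and Zhang (2015) observed that tasks may be grouped in several ways at once. Their MeTaG model writes each parameter vector as a sum over $H$ levels, each with its own groups. They aimed to improve generalization and recover the groups, and they left the estimation of $H$ open.

The attraction of this model is that $HK$ centers describe $K^H$ tasks, each specified by $H\log_2K$ bits. However, known algorithms do not realize this gain for general centers. Single-level methods must handle $K^H$ groups. Low-rank methods need as many samples per task as the rank, which can be about $\min(d,HK)$. Dictionary learning methods observe each parameter in full, and either restrict the geometry of the centers or pay polynomially in the accuracy. The MeTaG objective itself, as we show, reduces to a single level.

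In this paper, we show that the gain is attainable in polynomial time, up to a polynomial loss, when the levels are independent. Our Additive Residual Grouping (AReG) method assumes no separation, incoherence or rank condition on the centers. Every task, including every training task, may have far fewer than $\min(d,K)$ samples. Without noise, accuracy $\varepsilon$ costs only $\mathrm{polylog}(1/\varepsilon)$ samples per task. For small groups that satisfy a restricted eigenvalue condition, AReG also recovers $H$ and the memberships of most tasks. To our knowledge, neither guarantee was known.

The method fits one scale at a time. Ordinarily, subtracting a coarse fit destroys the multi-level structure, since the fit depends on all levels jointly. We choose thresholds that act additively on the sum of two independent tasks. Exchanging one level between two tasks preserves their sum, so these thresholds also act additively across the hidden levels. The argument can then be repeated at the next scale.

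**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{L^q}$ the $L^q$ norm of a random variable. $P_G$ is the orthogonal projection onto a subspace $G$, and $\mathbf 1_A$ is the indicator vector of a set $A$. A prime marks an independent copy unless stated otherwise. Running time counts real arithmetic operations and eigendecompositions of polynomial size.

## The Multi-Level Model

A task has independent labels $z_1,\dots,z_H\in\{1,\dots,K\}$, with $\Pr(z_h=a)=p_{h,a}$. Its parameter is

$$w=\sum_{h=1}^H u_{h,z_h},\qquad \|w\|\le1\ \text{ almost surely}. \tag{1}$$

The probabilities $p_{h,a}$ and the centers $u_{h,a}\in\mathbb R^d$ are arbitrary. In particular, one level may represent an entire nested hierarchy with at most $K$ leaves.

Tasks are independent. Each provides $n$ independent samples $(x,y)$ with $y=\langle w,x\rangle+e$. The inputs have a common law with $\mathbb E xx^T=I$ and $\mathbb E\langle x,v\rangle^4\le C_0$ for unit $v$. The noise is $e\sim\mathcal N(0,\sigma^2)$, and $x,e,z$ are independent. The learner knows $\sigma$, $C_0$, $K$ and an upper bound $\bar H\ge H$. We treat $C_0$ as a constant.

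MeTaG minimizes a loss depending on $\sum_hW_h$ plus the penalty $\sum_h\mu_h\Omega(W_h)$. Here $\Omega$ sums the distances between columns, and $\mu_1>\dots>\mu_H>0$. The following observation explains why we use a different approach.

**Proposition 1** *In every minimizer of the MeTaG objective, each of $W_1,\dots,W_{H-1}$ has identical columns.*

*Proof.* Replace $(W_1,\dots,W_H)$ by $(0,\dots,0,\sum_hW_h)$. The loss is unchanged. By the triangle inequality, the penalty falls by at least $\sum_{h<H}(\mu_h-\mu_H)\Omega(W_h)$. ∎

## Optimization Procedure

Fix $\varepsilon,\eta\in(0,1/2]$ and set

$$J=\lceil\log_2(2/\varepsilon)\rceil,\quad \theta=\frac{\eta}{1000\bar H^2J},\quad \lambda=\frac{\theta^2}2,\quad \alpha=\frac{\lambda^3}{K^2},\quad \ell=\log\frac2{\alpha^6},$$

$$L=\Big\lceil\frac{16J\ell^4}{\lambda^6}\Big\rceil,\quad M=\Big\lceil\frac{50\ell^2L}{\theta^2}\Big\rceil,\quad \gamma=\frac{\lambda^3}{2M},\quad \kappa=M^{-12},\quad g=\Big\lceil\frac{2J}{\kappa\gamma^2}\Big\rceil .$$

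Let $\zeta=\alpha^6\kappa/10$, and let $q$ be the least even integer with $\lambda^q\le\alpha$. Only $\alpha$ and $\zeta$ depend polynomially on $K$. The other parameters and their reciprocals are at most polynomial in $\bar H$, $\log K$, $J$ and $1/\eta$.

AReG builds a list of instructions that can be run on any task. The list has stages $j=0,\dots,J-1$, at scales $\rho=2^{-j}$. It maintains a shared subspace $G$, initially $\{0\}$. A task maintains a set $A$ of instructions that have *fired*, a vector $b$ and an estimate $\hat w$, initially $\emptyset,0,0$. It is *active* until it is dropped. Its unobserved residual is

$$r=\rho^{-1}P_{G^\perp}(w-b).$$

For a dropped task we set $r$ and all measurements to zero. Each stage starts with $\|r\|\le1$ and $\|w-\hat w\|\le2\rho$ for all active tasks.

For a fresh sample, $\hat w+(y-\langle\hat w,x\rangle)x$ has mean $w$ and variance at most $4C_0\rho^2+\sigma^2$ in every direction. Three fresh batches per stage therefore provide the following measurements.

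**(M1)** For a unit $v$ chosen independently of the task, median-of-means estimates $\langle w,v\rangle$ within $\rho\min\{\gamma/2,\theta/(2\sqrt g)\}$. For $v\perp G$, rounding gives an integer $Y$ with $|Y-\langle r,v\rangle/\gamma|\le1$. At the end of the stage, an orthonormal basis of $G$ gives $P_G(w-b)$ within $\theta\rho/2$. We then reset $\hat w$ to $b$ plus this estimate.

**(M2)** After the reset, median-of-means estimates $\mathbb E(y-\langle\hat w,x\rangle)^2-\sigma^2=\|w-\hat w\|^2$ within $(\theta\rho/2)^2$. This gives a number $N$ with $|N-\|r\||\le\theta$.

**(M3)** Batch averages give $2q$ conditionally i.i.d. unbiased estimates of $r$, lying in $G^\perp$, with covariance at most $\omega^2I$, where $\omega^2=\lambda^4/(200q)$.

There are three kinds of instruction.

- **Project**$(v)$ adds $v$ to $G$.
- **Split**$(v,k)$ fires if $Y\ge k$. The instruction $f$ then joins $A$, and $c_f=\rho(k-1)\gamma v$ is added to $b$.
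- **Check**$(c)$ drops the task if $N>c$.

The next proposition supplies the thresholds. Call a pair of integers $(Y,Y')$ *clear* for $k$ if one of the following holds:

1. One entry is at least $k$ and the other has absolute value at most $1$.
2. $\max\{Y,Y',Y+Y'\}\le k-6$.

For a clear pair, the number of entries that fire is determined by $Y+Y'$, with a margin.

**Proposition 2** *Let $Y$ be an integer random variable with tails $T_i=\Pr(Y\ge i)$. Suppose $T_M\ge e^{-\ell}$ and $\Pr(|Y|\ge2)\le\kappa$. Let $k\in\{2,\dots,M\}$ minimize $\log(1/T_k)/\sqrt k$. Then $k\ge M/\ell^2$, and two independent copies of $Y$ fail to be clear for $k$ with probability at most $20\ell^2T_k/M$.*

The directions come from a search that never observes a residual accurately.

**Proposition 3** *Let $r$ be a random vector in the unit ball, each draw of which is observed only as in (M3). There is a procedure using $\mathrm{poly}(d,1/\alpha,1/\xi)$ draws and time that returns a list of unit vectors. If $\Pr(\langle r,r'\rangle\ge\lambda)\ge\alpha$, then with probability at least $1-\xi$ some listed $v$ satisfies $\Pr(\langle r,v\rangle\ge\lambda^3)\ge\alpha^6$.*

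Every estimation step below draws new tasks and runs the current instructions on them.

**Algorithm 1** Learning the instructions. For $j=0,\dots,J-1$:

1. Obtain a list from Proposition 3. For each listed $v$, compute an empirical law $\widehat\Pr$ of $Y$ with total variation error at most $\zeta$.
2. If no $v$ has $\widehat\Pr(Y\ge M)\ge\alpha^6/2$, go to step 4. Otherwise fix such a $v$.
3. If $\widehat\Pr(|Y|\ge2)>\kappa$, append Project$(v)$. Otherwise append Split$(v,k)$, with $k$ given by Proposition 2 for $\widehat\Pr$. Return to step 1.
4. Among the numbers $c=0.3+4\theta i\le0.4$, $i=0,1,\dots$, choose one minimizing the probability of $N\in(c,c+4\theta]$, estimated within $\zeta$. Append Check$(c)$.

To find the levels, we run Algorithm 1 with a smaller parameter $\delta$ in place of $\eta$, and work with the final sets $A$. Two tasks *share* a set $S$ if $S\subseteq A\cup A'$ while $S\not\subseteq A$ and $S\not\subseteq A'$. Let $\psi(S)$ be the probability that two independent tasks share $S$.

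**Algorithm 2** Recovering the levels.

1. Collect *candidates* $A\cap A'$ from polynomially many independent pairs.
2. Start with each $A$ partitioned into singletons. *Applying* $S$ to a task with $S\subseteq A$ merges all parts that meet $S$. Let $\mathrm{gain}(S)$ be the probability that $S\subseteq A$ and $S$ meets at least two current parts. Repeatedly select and apply a candidate with $\mathrm{gain}(S)>(L/\delta)\psi(S)$. Stop only when all candidates satisfy $\mathrm{gain}(S)\le(L/\delta)\psi(S)+\delta/(\bar HK)$. The gap lets both conditions be enforced from estimates.
3. Let $\hat H$ be the most frequent number of parts. A task with any other number is given no parts.
4. Estimate the probability $\pi(S)$ that $S$ is a part, and the probability $\pi(S,S')$ that $S$ and $S'$ are two different parts of one task. Call $S,S'$ *exclusive* if $\pi(S,S')\le\pi(S)\pi(S')/2$.
5. Draw a pivot task, whose parts name the levels. Assign each part of a new task to the level of the pivot part that is exclusive with it.

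## Theoretical Analysis

Our first result needs no assumption beyond the model. Proofs are in the appendix.

**Theorem 1** *There is a constant $C$, depending only on $C_0$, for which the following holds in model (1). Put $\mathcal P=(\bar H\log(2dK/\varepsilon)/\eta)^C$. Give Algorithm 1*

$$m=(dK\mathcal P)^C\ \text{ tasks with }\ n=\mathcal P\,(1+\sigma/\varepsilon)^4\ \text{ samples each}.$$

*It runs in time $\mathrm{poly}(m,n)$. With probability at least $1-\eta$, it outputs a rule whose estimate for a new task satisfies*

$$\Pr\big(\|\hat w-w\|\le\varepsilon\big)\ge1-\eta .$$

*The new task needs only $\mathcal P(1+\sigma/\varepsilon)^2$ samples. On the successful event, $\hat w$ is a sum of at most $\mathcal P$ vectors from a shared list of polynomial size, plus a vector in a shared subspace of dimension at most $\mathcal P$.*

Groups need not be identifiable in this generality, since two groups may have the same center. For recovery we add the following condition.

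**Assumption 1** *For an integer $s$ and some $\beta\in(0,1]$, every $p_{h,a}$ is at most $1/s$, and the centers of any $s$ or fewer distinct groups form a matrix with least singular value at least $\beta$.*

**Theorem 2** *There are constants $C_1,C_2$, depending only on $C_0$, for which the following holds. Suppose model (1) satisfies Assumption 1 with a known $\beta$ and*

$$s=\big\lceil(\bar H\log(3K/\beta)/\eta)^{C_1}\big\rceil .$$

*Give Algorithms 1 and 2 $\mathrm{poly}(d,K,\bar H,\log(2/\beta),1/\eta)$ tasks, each with*

$$n=(\bar H\log(3dK/\beta)/\eta)^{C_2}\,(1+\sigma/\beta)^4$$

*samples. They run in time polynomial in the size of the data. With probability at least $1-\eta$, they output $\hat H=H$ and a labeling rule. Up to a fixed renaming of levels and groups, this rule returns all of $z_1,\dots,z_H$ for a new task with probability at least $1-\eta$.*

**Remark 1** *The theorems also apply to a given collection of at least $m/\eta$ tasks, where $m$ is the number needed for training. Train on $m$ of them and apply the rule to the rest. When training succeeds, the expected fraction of unsolved tasks is at most $2\eta$.*

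**Remark 2** *Assumption 1 concerns only $s$ centers at a time, so it permits a dimension polylogarithmic in $K$. It also permits nearly parallel centers. When $\sigma\le\beta$, the cost is polynomial in $\log(1/\beta)$.*

**Remark 3** *The exponents are large and have not been optimized. The dependence on $\eta$ is polynomial, and Theorem 2 recovers memberships but not the centers. The fourth power of $\sigma/\varepsilon$ comes only from (M2). New tasks in Theorem 1 attain the parametric second power.*

## Related Work

For one level, Kong et al. (2020) and Jain et al. (2023) use some tasks with about $\sqrt K$ samples. Diakonikolas et al. (2025) reduce this to any fixed positive power of $K$ under moment assumptions. A recent preprint (arXiv:2612.50967) learns mixtures of linear regressions in polynomial time. These bounds scale with the number of distinct tasks, which is $K^H$ here. Maurer, Pontil, and Romera-Paredes (2013) give statistical guarantees for sparse codes across tasks, using a nonconvex estimator.

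With fully observed parameters, our model is a form of dictionary learning. Efficient recovery is known for linearly independent dictionaries (Spielman, Wang, and Wright 2012), for incoherent ones (Arora, Ge, and Moitra 2014), and approximately under bounded overcompleteness (Barak, Kelner, and Steurer 2015).

The closest algorithm is that of Bhaskara and Tai (2019). They greedily subtract thresholded directions found among the data, and we use this idea. They allow arbitrary supports, but their sparsity is polynomial in $1/\varepsilon$ and in a coefficient bound. They note that hardness results (Foster, Karloff, and Thaler 2015) obstruct a logarithmic dependence in the worst case; see also Lin, Mirrokni, and Woodruff (2026). Theorem 1 obtains that dependence for independent levels, without observing the parameters.

Chandrasekaran, Meka, and Stavropoulos (2025) solve sparse regression on random supports for arbitrary designs, with $\mathrm{poly}(1/\varepsilon)$ samples. They too set aside a few exceptional directions. They allow adversarial coefficients, which we do not, but their features are observed, whereas our centers must be learned.

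Several tools are borrowed. Fitting residuals in stages goes back to Juang and Gray (1982). The compression in Proposition 3 follows the implicit moment method of Liu and Li (2022) and Diakonikolas and Kane (2024). Exchanging labels between tasks comes from linearity and direct sum testing (Blum, Luby, and Rubinfeld 1993; David et al. 2017). Proposition 2 is a finite form of the single-big-jump principle (Foss, Korshunov, and Zachary 2013). The pivot step follows Ailon, Charikar, and Newman (2008).

## Conclusion and Future Work

We showed that independent multi-level task groups with arbitrary centers can be exploited in polynomial time, even when every task has few samples. Under Assumption 1, the number of levels and most memberships can be recovered as well. It remains to obtain a nearly linear dependence on $H$, to allow dependent levels, and to recover large groups alongside small ones.

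## Appendix: Proofs

### Proof of Proposition 2

Write $\phi_i=\log(1/T_i)$ for $2\le i\le M$. Since $\phi_k\ge1$ and $\phi_k/\sqrt k\le\ell/\sqrt M$, we have $k\ge M/\ell^2\ge100$. Also $a:=\phi_k/k\le\ell^2/M\le1/100$.

Minimality gives $\phi_i\ge\phi_k\sqrt{i/k}$ for $2\le i\le k$. Using $\sqrt{1-i/k}\ge1-i/k$, we obtain

$$T_{k-i}\le T_ke^{ai}\quad(0\le i\le k-2),\qquad ai\le\phi_i/\sqrt2\quad(2\le i\le k/2).$$

A pair with $Y\ge Y'$ that is not clear falls into one of four cases.

1. $Y\ge k$ and $|Y'|\ge2$. This has probability at most $\kappa T_k$.
2. $k-6\le Y<k$. This has probability at most $(e^{6a}-1)T_k\le7aT_k$.
3. $Y'=i$ with $2\le i\le k/2$, and $Y\ge k-5-i$. For each $i$, this has probability at most $T_iT_ke^{a(i+5)}\le e^{5a}T_i^{1-1/\sqrt2}T_k\le2\kappa^{1/4}T_k$.
4. Both entries exceed $k/2$. This has probability at most $T_{\lceil k/2\rceil}^2\le T_k^{\sqrt2}\le\kappa^{1/4}T_k$.

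Sum these bounds, use $\kappa^{1/4}=M^{-3}$, and double for the other order. ∎

### Proof of Proposition 3

Put $t=q-1$. The choice of $q$ gives $\alpha^2\le\lambda^q\le\alpha$. Let $R=\mathbb E[r(r^{\otimes t})^T]$. For estimates $\xi_1,\dots,\xi_t$ of one draw, let $\Xi=\xi_1\otimes\dots\otimes\xi_t$. Conditionally on the draw, $\mathbb E\,\Xi\Xi^T\preceq(1+\omega^2)^tI\preceq2I$.

**Compressing $R$.** We build matrices $\Pi_l$ with at most $D$ orthonormal rows, starting from $\Pi_0=1$. Given $\Pi_{l-1}$, put

$$a=(\Pi_{l-1}r^{\otimes(l-1)})\otimes r,\qquad \Sigma=\mathbb Eaa^T.$$

Then $\operatorname{tr}\Sigma\le1$. Two disjoint sets of $l$ estimates give conditionally independent unbiased estimates of $a$. Their outer product has mean $\Sigma$ and mean squared Frobenius norm at most $(2Dd)^2$. So polynomially many draws give a symmetric estimate of $\Sigma$ within $1/D$ in operator norm.

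Let the rows of $Q$ be the top $D$ eigenvectors of this estimate, or all of them if there are fewer. Set $\Pi_l=Q(\Pi_{l-1}\otimes I)$ and $P=I-Q^TQ$. Then $P\Sigma P\preceq(3/D)I$, and hence

$$\mathbb E\langle Pa,Pa'\rangle^2=\|P\Sigma P\|_F^2\le3/D.$$

The kernels $k_l=\langle\Pi_lr^{\otimes l},\Pi_lr'^{\otimes l}\rangle$ satisfy $k_l=k_{l-1}\langle r,r'\rangle-\langle Pa,Pa'\rangle$. It follows that

$$\|R-R\Pi_t^T\Pi_t\|_F^2=\mathbb E\big[\langle r,r'\rangle(\langle r,r'\rangle^t-k_t)\big]\le t\sqrt{3/D}.$$

The $d\times D$ matrix $R\Pi_t^T=\mathbb E[\xi_{t+1}(\Pi_t\Xi)^T]$ can also be estimated by averaging. With $D=\mathrm{poly}(1/\alpha)$, we obtain $\hat B$ such that $\|R-\hat B\Pi_t\|_F\le\alpha^6$. The vector $\Pi_t\Xi$ is computed through the successive matrices $Q$, without forming $\Xi$.

**Finding a direction.** For each of many fresh draws, list both unit vectors parallel to $\hat v=\hat B\Pi_t\Xi$, if it is nonzero.

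Let $\nu=\|\langle r,r'\rangle\|_{L^q(r')}$. The hypothesis gives $\mathbb E\nu^q\ge\alpha\lambda^q\ge\lambda^{2q}$. So with probability at least $\alpha^4/2$, a draw has $\nu^q\ge\lambda^{2q}/2$. Fix such a draw. Then $\nu\ge\lambda^2/\sqrt2$ and $q\omega^2/\nu^2\le1/100$. Write

$$v=R\Xi=\mathbb E_{r'}[r'Z],\qquad Z=\prod_{l\le t}\langle r',\xi_l\rangle .$$

The variable $\langle v,r\rangle$ has mean $\nu^q$. Expanding its second moment and using $\mathbb E_{r'}|\langle r,r'\rangle|^{q-i}\le\nu^{q-i}$ gives

$$\operatorname{Var}\langle v,r\rangle\le\sum_{i=1}^t\binom ti\omega^{2i}\nu^{2(q-i)}\le\nu^{2q}/90 .$$

Since $q/t\le2$, Jensen's and Minkowski's inequalities give

$$\mathbb E_\xi\mathbb E_{r'}|Z|^{q/t}\le\mathbb E_{r'}(\langle r,r'\rangle^2+\omega^2)^{q/2}\le(\nu^2+\omega^2)^{q/2}\le2\nu^q .$$

Finally, $\mathbb E\|\hat v-v\|^2\le2\alpha^{12}$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ we have simultaneously

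$$\|v\|\ge\nu^q/2\ge\alpha^4/4,\qquad\|Z\|_{L^{q/t}(r')}\le16\nu^t,\qquad\|\hat v-v\|\le4\alpha^6 .$$

Apply Hölder's inequality to $\|v\|^2=\mathbb E_{r'}[\langle r',v\rangle Z]$. It gives $\|\langle r',v/\|v\|\rangle\|_{L^q}\ge\nu/32$. The normalizations of $v$ and $\hat v$ differ by at most $32\alpha^2$. Hence $X=\langle r',\hat v/\|\hat v\|\rangle$ has $\|X\|_{L^q}\ge4\lambda^3$. As $|X|\le1$,

$$\Pr(|X|\ge\lambda^3)\ge(4^q-1)\lambda^{3q}\ge2\alpha^6 .$$

One of the two signs therefore works. Each draw succeeds with probability at least $\alpha^4/4$, and repetition completes the proof. ∎

### Proof of Theorem 1

We analyze an ideal process in which any measurement (M1) or (M2) outside its tolerance is replaced by the exact value. We also condition on the success of the estimates in Algorithm 1 and of the calls to Proposition 3. Both conventions are removed in Step 5. Probabilities refer to fresh tasks, with the instructions fixed.

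**Step 1: size of the list.** No instruction increases $\|r\|$ within a stage. A task that passes Check has $\|r\|\le0.4+\theta\le1/2$ and $\|w-\hat w\|\le\rho$. So the invariants hold at the next scale, and a task that remains active to the end has error at most $\varepsilon$.

A Project has $\Pr(|\langle r,v\rangle|\ge\gamma)\ge\kappa/2$, so it lowers $\mathbb E\|r\|^2$ by at least $\kappa\gamma^2/2$. Therefore $\dim G\le g$.

When a Split fires, $\langle r,v\rangle\ge(k-1)\gamma\ge\lambda^3/(4\ell^2)$. It lowers $\|r\|^2$ by at least $\lambda^6/(16\ell^4)$. Therefore $|A|\le L$ for every task. Each Split fires with probability between $\alpha^6/4$ and $2\kappa$, so the list has polynomial length.

**Step 2: no heavy direction remains.** If $\langle r,v\rangle\ge\lambda^3$, then $Y\ge M$. By Proposition 3, on reaching step 4 of Algorithm 1 we must have

$$\Pr(\langle r,r'\rangle\ge\lambda)<\alpha. \tag{2}$$

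Fix a unit vector $u$. Conditionally on $\langle r,u\rangle\ge\theta$ and $\langle r',u\rangle\ge\theta$, the mean of $\langle r,r'\rangle$ is at least $\theta^2=2\lambda$. This variable is at most $1$, so it is at least $\lambda$ with conditional probability at least $\lambda$. By (2),

$$\Pr(\langle r,u\rangle\ge\theta)\le\sqrt{\alpha/\lambda}=\lambda/K\quad\text{for every unit }u. \tag{3}$$

**Step 3: additivity.** Draw independent label vectors $z,z'$ and exchange their $h$th labels to obtain $\tilde z,\tilde z'$. Give the four tasks independent inputs and noise. We call them an *$h$-square*, and call $(z,\tilde z)$ an *$h$-edge*. Both $(z,z')$ and $(\tilde z,\tilde z')$ are pairs of independent tasks, and $w+w'=\tilde w+\tilde w'$.

The square is *clear* if both pairs are clear at every Split. By Proposition 2 and the choice of $\zeta$, a pair fails at a Split $f$ with probability at most $25\ell^2\Pr(f\text{ fires})/M$. The firing probabilities sum to at most $L$. So a square fails to be clear with probability at most $50\ell^2L/M\le\theta^2$.

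In a clear square, as long as all four tasks are active,

$$A\sqcup A'=\tilde A\sqcup\tilde A',\qquad r+r'=\tilde r+\tilde r', \tag{4}$$

where $\sqcup$ is disjoint union. To see this, suppose (4) holds before a Split. Then $Y+Y'$ and $\tilde Y+\tilde Y'$ differ by at most $4$. A clear pair either fires once and has sum at least $k-1$, or does not fire and has sum at most $k-6$. So both pairs fire equally often, and (4) persists. Projections and changes of scale are linear and preserve it too.

Just before a Check, call an edge *long* if both ends are active and $\|r-\tilde r\|>2\theta$. Given $(z_h,z_h')=(a,a')$, the edges $(z,\tilde z)$ and $(\tilde z',z')$ are i.i.d. Suppose both are long and the square is clear. By (4), the unit vector $u$ along $\tilde r'-r'$ satisfies $\langle r,u\rangle\ge\theta$ or $\langle\tilde r,-u\rangle\ge\theta$.

This $u$ is determined by the second edge. Given that edge and $(a,a')$, inequality (3) bounds the probability of the last event by $(\lambda/K)(1/p_{h,a}+1/p_{h,a'})$. The average of this bound over $(a,a')$ is at most $2\lambda=\theta^2$. Thus

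$$\Pr(\text{long})^2\le\mathbb E\big[\Pr(\text{long}\mid a,a')^2\big]\le2\theta^2,\qquad\text{so}\quad\Pr(\text{long})\le2\theta. \tag{5}$$

**Step 4: few tasks are dropped.** A Check *cuts* an edge if both ends are active before it and exactly one is active after it. If a cut edge is not long, then $|N-\tilde N|\le4\theta$, so one end has $N\in(c,c+4\theta]$.

Algorithm 1 chooses among at least $1/(40\theta)$ disjoint windows. The chosen one has probability at most $40\theta+2\zeta\le41\theta$. With (5), each Check cuts an $h$-edge with probability at most $100\theta$.

Let $f$ indicate that a task is active after a given Check, and let $p=\Pr(f=0)$. If $f\ne\tilde f$ on an edge, some Check so far has cut it. The Efron–Stein inequality (Steele 1986) states that a function $F$ of independent variables $z_1,\dots,z_H$ satisfies $\operatorname{Var}F\le\sum_h\mathbb E\operatorname{Var}(F\mid z_{-h})$, where $z_{-h}$ omits $z_h$. Apply it to $F=\mathbb E[f\mid z]$ and add $\mathbb E\operatorname{Var}(f\mid z)$. This gives

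$$p(1-p)\le\sum_h\mathbb E\operatorname{Var}(f\mid z_{-h})=\tfrac12\sum_h\Pr_{h\text{-edge}}(f\ne\tilde f)\le50HJ\theta. \tag{6}$$

We show by induction over the stages that $p\le100HJ\theta$. By (6), it suffices to show that $p\le1/2$.

Join two independent tasks by a path of $H$ edges, changing one label at a time and giving each intermediate task its own samples. Consider this path just before the Check. By induction and (5), all its tasks are active and no edge is long with probability at least

$$1-H(200HJ\theta+2\theta)\ge3/4.$$

In that event $\|r-r'\|\le2H\theta\le1/500$. If also $\|r\|>1/4$, then $\langle r,r'\rangle\ge\lambda$, which has probability below $\alpha$ by (2). So with probability at least $1/2$, a task is active with $\|r\|\le1/4$, and it passes the Check.

This completes the induction. A task is therefore dropped with probability at most $100HJ\theta\le\eta/10$.

**Step 5: resources.** Stop training if it exceeds the length bound of Step 1. It then makes polynomially many estimates, calls and measurements. Polynomially many tasks make the total failure probability of the estimates and calls at most $\eta/2$.

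Median-of-means estimates a mean with variance $V$ within $\Delta$, with failure probability $\xi$, from $O((1+V/\Delta^2)\log(1/\xi))$ samples. Since $\rho>\varepsilon/2$, measurements (M1) and (M3) cost $\mathcal P(1+\sigma/\varepsilon)^2$ samples over all stages. The variance in (M2) is $O((\rho^2+\sigma^2)^2)$, so it costs $\mathcal P(1+\sigma/\varepsilon)^4$.

These costs include the logarithmic factors for a union bound over all measurements. The real and ideal processes agree until the first inaccurate measurement. Hence they agree throughout training, and on a new task, each with probability at least $1-\eta/10$.

A new task does not need (M3), and it can ignore every Check and (M2). Couple it with a copy that performs the Checks using additional samples. Their estimates agree whenever the copy stays active. Finally, $\hat w\in\sum_{f\in A}c_f+G$, which is the stated representation. ∎

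### Proof of Theorem 2

Run Algorithm 1 with $\varepsilon=\beta/(2\sqrt s)$ and with $\delta=c_0\eta^2/\bar H^3$ in place of $\eta$, for a small constant $c_0$. Assumption 1 forces $s\le K$, so $J=O(\log(3K/\beta))$. Taking $C_1$ large therefore ensures $s\ge M^{19}$.

Put $g'=g+\bar H$. The definitions give $L,J,\bar H,1/\delta\le M$ and $1/\gamma\le M^2$, so $g'\le3M^5/\kappa$. We again work in the ideal process. All sampling steps below require only inverse polynomial accuracy, and their failures are handled as in Step 5 above.

**Step 1: signatures.** Call a square *good* if it is clear and all four tasks stay active. This has probability at least $1-\delta$. By (4), a good square satisfies

$$A\setminus\tilde A=A\cap\tilde A'. \tag{7}$$

Draw a label $a$ at level $h$, and two independent $h$-edges whose first tasks have that label. Denote their sets by $(A_1,\tilde A_1)$ and $(A_2,\tilde A_2)$. Either edge, together with the first task of the other, extends to an $h$-square. By (7), with probability at least $1-2\delta$,

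$$A_1\setminus\tilde A_1=A_1\cap A_2=A_2\setminus\tilde A_2.$$

Define the *signature* $S_{h,a}$ as the most likely value of $A\setminus\tilde A$ given $z_h=a$. Its size is at most $L$. The probability of a most likely value is at least the probability that two independent copies agree. Hence

$$\Pr(A\setminus\tilde A\ne S_{h,z_h})\le2\delta,\qquad\Pr(A_1\cap A_2\ne S_{h,a})\le3\delta. \tag{8}$$

The two ends of an edge are exchangeable. So with probability at least $1-4\delta$,

$$\mathbf 1_A-\mathbf 1_{\tilde A}=\mathbf 1_{S_{h,z_h}}-\mathbf 1_{S_{h,\tilde z_h}}. \tag{9}$$

Sum (9) along a path of $H$ edges between two independent tasks. By (8), with probability at least $1-4H\delta$ each endpoint contains all of its own signatures. With probability at least $1-\delta$, the endpoints have disjoint sets. Restricting the sum to $A$ gives

$$\Pr\Big(A=\bigsqcup_hS_{h,z_h}\Big)\ge1-9H\delta. \tag{10}$$

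**Step 2: consequences of Assumption 1.** With probability at least $1-5\delta$, an edge has active ends and satisfies (9). For each $h$, fix a label $a_h$ such that this remains true conditionally on $\tilde z_h=a_h$. Call a group $(h,a)$ *represented* if the event has positive probability given $z_h=a$ and $\tilde z_h=a_h$. The other groups have mass at most $5\delta$ in each level.

Write $c(S)=\sum_{f\in S}c_f$. An active task ends with $\|P_{G^\perp}(w-b)\|\le\varepsilon/2$. So every represented center $u_{h,a}$ is within $\varepsilon$ of $c(S_{h,a})+G'$, where

$$G'=G+\operatorname{span}\{u_{h,a_h}-c(S_{h,a_h}):h\le H\},\qquad\dim G'\le g'.$$

Consider $k\le s$ represented groups whose vectors $\mathbf 1_{S_{h,a}}$ span a space of dimension $k'$. Then

$$k\le k'+g'. \tag{11}$$

Otherwise the approximations to their centers would be linearly dependent. Some unit combination of the centers would then have norm at most $\varepsilon\sqrt k<\beta$, contrary to Assumption 1.

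It follows that at most $2g'$ represented groups have a signature that is empty or equal to that of another represented group. If there were more, we could choose $2g'+1$ or $2g'+2$ of them with every nonempty signature occurring at least twice. Then $k'\le k/2$, contradicting (11). These groups have total mass at most $2g'/s\le\delta$.

Next, take $t=\lfloor1/(4L\kappa)\rfloor$ independent tasks, and let $U$ be the union of their sets. We have $|U|+g'\le tL+g'<s$. By (11), at most $tL+g'$ represented groups have their signatures inside $U$.

A task meets a fixed signature $S$ with probability at most $2L\kappa$. So a given pair of the $t$ tasks shares $S$, while no other task meets $S$, with probability at least $\psi(S)/2$. These events are disjoint for different pairs, and each implies $S\subseteq U$. Consequently,

$$\sum_{(h,a)\text{ represented}}\psi(S_{h,a})\le\frac{4(tL+g')}{t(t-1)}\le64L^2\kappa+512L^2\kappa^2g'\le M^{-3}\le\frac{\delta^2}L. \tag{12}$$

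**Step 3: merging finds the signatures.** Call a group *proper* if it meets all of the following conditions:

- It is represented.
- Its signature is nonempty and differs from that of every other represented group.
- Its probability is at least $\delta/K$.
- Two independent members have intersection $A_1\cap A_2$ equal to its signature with probability at least $1/2$.

By (8) and Step 2, all groups of a task are proper with probability at least $1-13H\delta$. A random pair of tasks produces a given proper signature with probability at least $\delta^2/(2K^2)$. So with high probability all proper signatures are candidates.

Once a set is selected its gain stays zero, so merging terminates in polynomial time. Each task undergoes at most $L$ merges. The gains at the times of selection therefore sum to at most $L$, which gives

$$\sum_{S\text{ selected}}\psi(S)\le\delta. \tag{13}$$

Suppose a selected set $S\subseteq A$ meets $S_{h,z_h}$ without being contained in it. Extend the task to an $h$-square. Except with probability $3\delta$, the square is good and both sides of (7) equal $S_{h,z_h}$. Then $S\subseteq\tilde A\cup\tilde A'$, while $S\not\subseteq\tilde A$ and $S\not\subseteq\tilde A'$. Thus the independent tasks $\tilde z,\tilde z'$ share $S$. By (13), the probability that any selected set crosses the boundary of one of the task's signatures is at most $4H\delta$.

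In the other direction, the stopping rule and (12) give

$$\sum_{(h,a)\text{ proper}}\mathrm{gain}(S_{h,a})\le2\delta.$$

This bounds the probability that some proper signature contained in $A$ remains divided.

Combining these bounds with (10), with probability at least $1-\delta_1$, where $\delta_1=28H\delta$, the task's groups are all proper and its parts are exactly their $H$ signatures. In particular, $\hat H=H$.

**Step 4: aligning the levels.** Index the proper groups by $i$, with probabilities $p_i$ and signatures $S_i$. Let $p_{ii'}$ equal $p_ip_{i'}$ for groups in different levels, and zero otherwise. Every task has at most $H$ parts after step 3 of Algorithm 2. Hence

$$\sum_i|\pi(S_i)-p_i|\le2H\delta_1,\qquad\sum_{i,i'}|\pi(S_i,S_{i'})-p_{ii'}|\le2H^2\delta_1 .$$

Call a pair $(i,i')$ *accurate* if the errors in $\pi(S_i)$, $\pi(S_{i'})$ and $\pi(S_i,S_{i'})$ are at most $p_i/10$, $p_{i'}/10$ and $p_ip_{i'}/10$, respectively. An accurate pair is declared exclusive exactly when its groups lie in the same level. This remains true when $\pi$ is estimated within $(\delta/K)^2/100$.

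By Markov's inequality, the sum of $p_ip_{i'}$ over inaccurate pairs is at most $60H^2\delta_1$. The pivot and the new task are independent. So, except with probability $2\delta_1+60H^2\delta_1=O(H^3\delta)$, both have the correct parts and all $H^2$ comparisons between them are accurate. The new task then receives all its labels correctly, with proper groups named by their signatures.

For small $c_0$, Markov's inequality over the pivot gives the stated probabilities. The sample bound follows from Theorem 1 with $\varepsilon=\beta/(2\sqrt s)$. ∎

## References

Ailon, N.; Charikar, M.; and Newman, A. 2008. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM* 55(5).

Arora, S.; Ge, R.; and Moitra, A. 2014. New algorithms for learning incoherent and overcomplete dictionaries. In *COLT*.

arXiv:2612.50967. Learning mixtures of linear regressions in polynomial time. Preprint.

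Barak, B.; Kelner, J. A.; and Steurer, D. 2015. Dictionary learning and tensor decomposition via the sum-of-squares method. In *STOC*.

Bhaskara, A., and Tai, W. M. 2019. Approximate guarantees for dictionary learning. In *COLT*.

Blum, M.; Luby, M.; and Rubinfeld, R. 1993. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47(3).

Caruana, R. 1997. Multitask learning. *Machine Learning* 28(1).

Chandrasekaran, G.; Meka, R.; and Stavropoulos, K. 2025. Sparse linear regression is easy on random supports. arXiv:2511.06211.

David, R.; Dinur, I.; Goldenberg, E.; Kindler, G.; and Shinkar, I. 2017. Direct sum testing. *SIAM Journal on Computing* 46(4).

Diakonikolas, I., and Kane, D. M. 2024. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Diakonikolas, I.; Kane, D. M.; Karmalkar, S.; Liu, S.; and Pittas, T. 2025. Batch list-decodable linear regression via higher moments. arXiv:2503.09802.

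Foss, S.; Korshunov, D.; and Zachary, S. 2013. *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer.

Foster, D.; Karloff, H.; and Thaler, J. 2015. Variable selection is hard. In *COLT*.

Han, L., and Zhang, Y. 2015. Learning multi-level task groups in multi-task learning. In *AAAI*.

Jacob, L.; Bach, F.; and Vert, J.-P. 2008. Clustered multi-task learning: A convex formulation. In *NIPS*.

Jain, A.; Sen, R.; Kong, W.; Das, A.; and Orlitsky, A. 2023. Linear regression using heterogeneous data batches. arXiv:2309.01973.

Juang, B.-H., and Gray, A. H. 1982. Multiple stage vector quantization for speech coding. In *ICASSP*.

Kang, Z.; Grauman, K.; and Sha, F. 2011. Learning with whom to share in multi-task feature learning. In *ICML*.

Kong, W.; Somani, R.; Song, Z.; Kakade, S.; and Oh, S. 2020. Meta-learning for mixed linear regression. In *ICML*.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

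Liu, A., and Li, J. 2022. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*.

Maurer, A.; Pontil, M.; and Romera-Paredes, B. 2013. Sparse coding for multitask and transfer learning. In *ICML*.

Spielman, D. A.; Wang, H.; and Wright, J. 2012. Exact recovery of sparsely-used dictionaries. In *COLT*.

Steele, J. M. 1986. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14(2).
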